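\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf The Two-Cycle of Sharpness-Aware Minimization:\\
Scaling Along Rays\\ and Contracting a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bartlett, Long and
Bousquet that Sharpness-Aware Minimization (SAM), run on a convex quadratic
from a random starting point, approaches a two-cycle along the leading
eigenvector at an explicit rate. A scaling argument along rays controls the
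first steps. From then on, one potential function shrinks by a fixed factor
at every step.

The resulting bound improves on the original: a fifth power of the condition
number becomes a logarithm, and one hypothesis on the initialization is
dropped. An example shows that the term involving the dimension cannot be
removed.
\end{abstract}

\section{Introduction}

Which solution a deep network ends up with depends on the algorithm that
trains it, and quadratic losses are the first place to look for an exact
account of this dependence. We study {\em Sharpness-Aware Minimization}
(SAM), which \citet{foret} designed to favor flat regions of a loss
$\ell:\R^d\to\R$. Given a step size $\eta$ and a radius $\rho$, its update is
\begin{equation}\label{e:sam}
  w_{t+1}=w_t-\eta\nabla\ell\left(w_t+\rho
  \frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|}\right).
\end{equation}
\citet{blb} proved that on a convex quadratic, with high probability over the
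initialization, these iterates come to alternate between two points on the
axis of largest curvature, and they bounded the time that this takes.

Their proof has thirteen lemmas. It follows the density of the iterates
through a Jacobian determinant, to show that the leading coordinate survives
the initial descent. It then uses an energy function to count the steps at
which the gradient is large, proves that the direction improves at the other
steps, and bounds the damage done at the exceptional ones. A separate
recurrence finally settles the amplitude and the sign.

In Sections~\ref{s:main} and~\ref{s:proof}, we prove the theorem from two
observations. The first replaces the Jacobian: during the initial descent,
enlarging $w_0$ by some factor enlarges each iterate by at least that factor,
so the bad starting points occupy only short intervals of each ray. The second
replaces the counting and everything after it: if $P>0$ is the normalized
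energy and $c>0$ is the cosine of the angle between the gradient and the
leading axis, then $1/(cP)-1$ contracts at \emph{every} step. This gives the
direction, the amplitude and the sign together.

In Section~\ref{s:dim}, which is not needed for the proof, we show that the
dimension has to enter the bound. Section~\ref{s:conc} lists some open
problems.

\section{Further Related Work}

Several of our ingredients are due to \citet{blb}, whose results we cite by
their numbers in the arXiv version. They worked with the gradient, removed the
alternating sign, bounded the norm essentially as in part~\ref{p:norm} of
Lemma~\ref{l:basic}, and identified the critical radius that the iterates must
avoid. Our energy $P$ is a negative multiple of their function $J$, whose
monotonicity is in their Lemma~8. We prove afresh everything that we use. The
new ingredients are the potential of Section~\ref{s:potential} and the use of
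scaling in Lemma~\ref{l:rays}, where the comparison of two trajectories is of
a kind familiar from monotone dynamical systems. We know of no proof of the
nonasymptotic theorem other than the original one.

\citet{wen} independently proved convergence to the cycle in the limit. Their
analysis builds on that of \citet{arora} for normalized gradient descent,
which uses $d$ invariant sets and the growth of the leading coordinate along a
subsequence of steps. \citet{si} and \citet{adly} studied how a constant radius
keeps SAM from converging to stationary points of more general losses.

A quadratic form minus a norm is a classical objective for eigenvalue problems
\citep{auchmuty}. \citet{kim} analyzed gradient descent on such an objective,
with steps so small that every coordinate is multiplied by a positive number.
For SAM the multipliers have both signs, and this is the source of the
difficulty. Bounding the norm below by a linear function, as we do in
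Lemma~\ref{l:energy}, is standard in that setting.

\section{SAM on a Quadratic: Settling into the Two-Cycle}\label{s:main}

After a translation and a rotation, the loss is
$\ell(w)=\frac12w^\top\Lambda w$ with
$\Lambda=\diag(\lambda_1,\ldots,\lambda_d)$, and \eqref{e:sam} becomes
\begin{equation}\label{e:quad}
  w_{t+1}=\left(I-\eta\Lambda-\frac{\eta\rho}{\|\Lambda w_t\|}\Lambda^2\right)w_t.
\end{equation}
We set $w_{t+1}=0$ if $w_t=0$; the trajectories for which we prove convergence
never reach the origin. Define
\[
  \kappa=\frac{\lambda_1}{\lambda_d},\qquad
  \mu=\min\left\{\eta\lambda_d,\ \frac{\lambda_1^2}{\lambda_2^2}-1\right\},\qquad
  \omega=\frac{\eta\rho\lambda_1}{2-\eta\lambda_1}.
\]

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let
$\lambda_1>\lambda_2\ge\cdots\ge\lambda_d>0$, $\rho>0$,
$0<\eta<1/(2\lambda_1)$, $0<\delta<1/2$ and $R\ge\eta\rho\lambda_1$. Suppose
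that the random starting point $w_0$
\begin{itemize}
\item has a density bounded by $A$, and
\item satisfies $\|w_0\|\le R$ with probability at least $1-\delta$.
\end{itemize}
Then, with probability at least $1-2\delta$, there is a sign
$\sigma\in\{-1,1\}$ such that
\begin{equation}\label{e:goal}
  \|w_t-(-1)^t\sigma\omega e_1\|\le\epsilon
\end{equation}
whenever
$\frac1\epsilon\ge\frac1{\eta\lambda_d}+\frac2{\eta\rho\lambda_1}+R+\frac A\delta$
and either of the following holds:
\begin{itemize}
\item[(a)] $\displaystyle t\ge\frac{C}{\eta\lambda_d\,\mu}\log^2\frac1\epsilon$
\ and \ $\displaystyle\frac1\epsilon\ge\frac{AR^d}{\delta}$;
\item[(b)] $\displaystyle t\ge\frac C\mu\left(\frac1{\eta\lambda_d}+d\right)
\log^2\frac1\epsilon$.
\end{itemize}
\end{theorem}

Theorem~1 of \citet{blb} assumes in addition a lower bound $w_{0,1}^2\ge q$.
Its conclusion is \eqref{e:goal} at times $t$ and $t+1$, for all
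\begin{equation}\label{e:blb}
  t\ge\left(\frac{\kappa^5}{\eta\lambda_d\,\mu}+d\right)p\big(\log(1/\epsilon)\big),
\end{equation}
where $p$ is an unspecified polynomial and $\epsilon$ is below an unspecified
polynomial threshold in $\lambda_1,\lambda_d,\eta,\rho,\delta,A,R$. Since
\eqref{e:blb} does not involve $R$, the threshold has to shrink as $R$ grows,
so we read it as a polynomial lower bound on $1/\epsilon$. Case~(a) then gives
their statement with $p(z)=Cz^2$ and a threshold whose degree depends on $d$.
Case~(b) gives it with a threshold free of $d$ and $p(z)=C(d+1)z^2$. One of
the two polynomials must be allowed to depend on $d$: otherwise the statement
is false, by Theorem~\ref{t:dim}.

Taking $w_0$ uniform on a ball, and letting $\delta\to0$ and then
$R\to\infty$, we also recover their Theorem~2, without its moment condition.

\begin{theorem}\label{t:ae}
For $\Lambda$, $\rho$ and $\eta$ as in Theorem~\ref{t:main} and
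Lebesgue-almost every $w_0$, the sequence $(-1)^tw_t$ converges to
$\omega e_1$ or to $-\omega e_1$.
\end{theorem}

Neither the energy nor the alignment with $e_1$ measures progress well by
itself. The energy never falls, but it nearly stalls close to the unstable
cycles along the other axes. The alignment grows there, but elsewhere it can
fall. We will see that a loss of alignment is always outweighed by a gain in
energy, which is why the proof tracks their product.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We derive Theorem~\ref{t:main} from an explicit bound.

\begin{theorem}\label{t:explicit}
Under the hypotheses of Theorem~\ref{t:main}, let $V$ be the volume of the
ball of radius $R$ in $\R^d$, and put
\[
  a=\eta\lambda_d,\qquad
  \frac1\nu=\frac1\mu+3,\qquad
  T=\left\lceil\frac1a\log\frac{2\kappa^4R}{\omega}\right\rceil,\qquad
  \Delta=\frac{\delta}{3dTAV}.
\]
With probability at least $1-2\delta$, there is a sign $\sigma$ such that
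\eqref{e:goal} holds for all $0<\epsilon\le\omega$ and all
\begin{equation}\label{e:time}
  t\ge\frac1\nu\left(T\log\frac{10}{a}
  +\log\frac{25\kappa^6\omega^2}{\Delta^2\epsilon^2}\right).
\end{equation}
\end{theorem}

\subsection{Basic properties}

We rescale so that the cycle becomes a fixed point at $e_1$ or $-e_1$. Let
\[
  x_t=\frac{(-1)^t\Lambda w_t}{\lambda_1\omega},\qquad r_t=\|x_t\|,\qquad
  g_i=1-\eta\lambda_i,\qquad k_i=\frac{\lambda_i^2}{\lambda_1^2}.
\]
Then $1/2<g_1\le\cdots\le g_d=1-a$, and \eqref{e:quad} reads
\begin{equation}\label{e:x}
  x_{t+1,i}=s_i(r_t)\,\frac{x_{t,i}}{r_t},
  \qquad\text{where}\quad s_i(r)=(1+g_1)k_i-g_ir.
\end{equation}
The fixed point of $s_i$ and the zero of $s_1$ are, respectively,
\[
  b_i=\frac{1+g_1}{1+g_i}\,k_i\qquad\text{and}\qquad\gamma=\frac{1+g_1}{g_1}.
\]

\begin{lemma}\label{l:basic}
For all $i$, all $r\ge0$ and all $t'>t$,
\begin{enumerate}
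\item\label{p:b} $k_i^2\le b_i\le1$,
\item\label{p:s} $s_i(r)\le k_is_1(r)$,
\item\label{p:norm} $r_{t'}\le e^{-a}\max\{\gamma,r_t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $z(2-z)$ increases on $[0,1]$, we have
$1\ge\frac{2-\eta\lambda_1}{2-\eta\lambda_i}\ge\frac{\lambda_i}{\lambda_1}\ge k_i$,
which gives part~\ref{p:b}. Part~\ref{p:s} holds because $g_i\ge k_ig_1$.
Finally, $-g_dr\le s_i(r)\le g_1\gamma$, so
$r_{t+1}\le\max_i|s_i(r_t)|\le g_d\max\{\gamma,r_t\}$. As $g_d\le e^{-a}$,
part~\ref{p:norm} follows by induction.
\end{proof}

Define the \emph{energy} of $y\in\R^d$ by
\[
  P(y)=2\|y\|-\sum_i\frac{y_i^2}{b_i}.
\]
To describe one step from a point $y\ne0$, we write $r=\|y\|$ and
$s_i=s_i(r)$, so that the next point $y'$ has $y_i'=s_iy_i/r$. A bar denotes
an average over $i$ with weights $y_i^2/r^2$; for example,
$\bar s=\sum_is_iy_i^2/r^2$.

\begin{lemma}\label{l:energy}
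Let $y\neq0$ and $Q=2\bar s-\sum_i(y_i')^2/b_i$. Then $\bar s\le\|y'\|$,
$P(y)\le\bar b$, and
\[
  P(y')\ge Q\ge g_d^2\,P(y)+(1-g_d^2)\,\bar b.
\]
\end{lemma}

\begin{proof}
The average of the $s_i^2$ is $\|y'\|^2$. Hence $\bar s\le\|y'\|$, and so
$P(y')\ge Q$. Completing the square,
\[
  \bar b-P(y)=\sum_i\frac{y_i^2}{r^2}\,\frac{(r-b_i)^2}{b_i}\ge0
  \qquad\text{and}\qquad
  \bar b-Q=\sum_i\frac{y_i^2}{r^2}\,\frac{(s_i-b_i)^2}{b_i}.
\]
Since $s_i-b_i=-g_i(r-b_i)$, the second sum is at most $g_d^2$ times the
first.
\end{proof}

\subsection{The first $T$ steps}

A step taken at radius $\gamma$ erases the first coordinate. We show that the
iterates are unlikely to come close to this radius. Note that
$\Delta\le a/2$, because $AV\ge1-\delta>\delta$ and $T\ge(\log2)/a$.

\begin{lemma}\label{l:rays}
With probability at least $1-2\delta$, we have $\|w_0\|\le R$,
$|x_{0,1}|\ge\Delta$, and $|\log(r_t/\gamma)|\ge\Delta$ for all $0\le t<T$.
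\end{lemma}

\begin{proof}
Let $N_t$ be the set of $w_0$ with $\|w_0\|\le R$ and
$|\log(r_t/\gamma)|<\Delta$. If $w_0\in N_t$, then $r_j>\gamma$ for all $j<t$,
by part~\ref{p:norm} of Lemma~\ref{l:basic}. For $r\ge\gamma$, part~\ref{p:s}
gives $s_i(r)\le0$, so the factor
\[
  \frac{|s_i(r)|}{r}=g_i-\frac{(1+g_1)k_i}{r}
\]
increases with $r$. Thus, if $\tilde x_j$ is the trajectory started from
$\theta w_0$ with $\theta\ge1$, induction on $j$ gives
$|\tilde x_{j,i}|\ge\theta|x_{j,i}|$ for all $i$ and all $j\le t$. In
particular $\|\tilde x_t\|\ge\theta r_t$, so $\theta w_0\in N_t$ forces
$\theta<e^{2\Delta}$. On each ray from the origin, the points of $N_t$
therefore have norms in an interval $[e^{-2\Delta}z,z]$ with $z\le R$. By polar
coordinates, $N_t$ has volume at most $(1-e^{-2d\Delta})V\le2d\Delta V$.

Next, $|x_{0,1}|<\Delta$ implies $|w_{0,1}|<\Delta\omega\le\Delta R$. This slab
meets the ball in volume at most $2\Delta RS$, where $S$ is the
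$(d-1)$-dimensional volume of the equatorial section. The ball contains the
double cone over that section, so $2RS\le dV$. Altogether we exclude from the
ball a set of probability at most $(2T+1)d\Delta VA\le\delta$.
\end{proof}

\begin{lemma}\label{l:arrive}
On the event of Lemma~\ref{l:rays}, $|x_{T,1}|\ge\Delta^2(a/8)^T$ and
$P(x_T)\ge1/(2\kappa^4)$.
\end{lemma}

\begin{proof}
Step $t$ multiplies $|x_{t,1}|$ by $g_1|\gamma/r_t-1|$. If
$|\log(r_t/\gamma)|\ge z$ with $0<z\le1$, this factor is at least
$(1-e^{-z})/2\ge z/4$. We can take $z=\Delta$ for every $t<T$. We can take
$z=a/2$ for all but at most one $t$, because once $r_t<e^{a/2}\gamma$, all
later radii are at most $e^{-a/2}\gamma$. Hence
$|x_{T,1}|\ge\Delta(\Delta/4)(a/8)^{T-1}$, which proves the first claim and
shows that $x_0,\ldots,x_T$ are nonzero.

Let $m=\kappa^{-4}$. Every $b_i$ is at least $m$, so Lemma~\ref{l:energy}
gives $m-P(x_{t+1})\le g_d^2(m-P(x_t))$. Both $r_0$ and $m$ lie in
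$[0,R/\omega]$, and therefore
\[
  m-P(x_T)\le g_d^{2T}\big(m-P(x_0)\big)
  \le e^{-2aT}\,\frac{(r_0-m)^2}{m}
  \le\left(\frac{m\omega}{2R}\right)^2\frac{R^2}{m\omega^2}=\frac m4.\qedhere
\]
\end{proof}

\subsection{One contracting potential}\label{s:potential}

\begin{definition}
Let $U=\{y\in\R^d:y_1\ne0,\ P(y)>0\}$. For $y\in U$, put
\[
  c(y)=\frac{|y_1|}{\|y\|}\qquad\text{and}\qquad
  \Phi(y)=\frac1{c(y)P(y)}-1.
\]
\end{definition}

\begin{lemma}\label{l:contract}
Let $y\in U$ and $\sigma=\sign(y_1)$. Then $\|y\|<2$ and
$\|y-\sigma e_1\|^2\le5\Phi(y)$. Moreover, $y'\in U$, $\sign(y_1')=\sigma$, and
\[
  \Phi(y')\le(1-\nu)\,\Phi(y).
\]
\end{lemma}

\begin{proof}
Write $c=c(y)$ and $P=P(y)$. Since $b_i\le1$, we have $0<P\le1-(r-1)^2$. Thus
$r<2$, $cP\le1$, and
\[
  \|y-\sigma e_1\|^2=(r-1)^2+2r(1-c)\le(1-P)+4(1-c)\le5(1-cP)\le5\Phi(y).
\]

The contraction comes from three inequalities. First, $\nu\le a\le1-g_d^2$ and
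$P\le\bar b$, so Lemma~\ref{l:energy} gives
\begin{equation}\label{e:one}
  Q\ge(1-\nu)P+\nu\bar b\ge P>0.
\end{equation}

Second, $Q>0$ forces $\bar s>0$, and $\bar s\le\bar ks_1$ by
Lemma~\ref{l:basic}. So $s_1>0$, and $y_1'=\sigma cs_1$ has sign $\sigma$. As
$P(y')\ge Q$, we have $y'\in U$. Using $0<\bar s\le\|y'\|$,
\begin{equation}\label{e:two}
  c(y')P(y')
  =cs_1\left(2-\frac1{\|y'\|}\sum_i\frac{(y_i')^2}{b_i}\right)
  \ge cs_1\left(2-\frac1{\bar s}\sum_i\frac{(y_i')^2}{b_i}\right)
  =\frac{s_1}{\bar s}\,cQ\ge\frac{cQ}{\bar k}.
\end{equation}

Third, the indices $i\ge2$ have total weight $1-c^2$, so
$1-\bar k\ge(1-k_2)(1-c^2)$. Also $1-b_i\le1-k_i^2\le2(1-k_i)$, and
$1/(1-k_2)\le1+1/\mu$ by the definition of $\mu$. Hence
\begin{equation}\label{e:three}
  1-c\bar b\le(1-c^2)+(1-\bar b)
  \le\left(\frac1{1-k_2}+2\right)(1-\bar k)\le\frac{1-\bar k}{\nu}.
\end{equation}

Now \eqref{e:three} says that $\bar k\le1-\nu+\nu c\bar b$, while \eqref{e:one}
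says that $cQ\ge(1-\nu)cP+\nu c\bar b$. Subtracting,
$\bar k-cQ\le(1-\nu)(1-cP)$. By \eqref{e:two} and $Q\ge P$,
\[
  \Phi(y')\le\frac{\bar k-cQ}{cQ}\le\frac{(1-\nu)(1-cP)}{cP}
  =(1-\nu)\,\Phi(y).\qedhere
\]
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Theorem~\ref{t:explicit}]
On the event of Lemma~\ref{l:rays}, Lemma~\ref{l:arrive} shows that
$x_T\in U$. So $r_T<2$, and
\[
  \Phi(x_T)\le\frac{r_T}{|x_{T,1}|\,P(x_T)}
  \le\frac{4\kappa^4}{\Delta^2}\left(\frac8a\right)^T.
\]
Let $\sigma=\sign(x_{T,1})$. For $t\ge T$, the definition of $x_t$ and
Lemma~\ref{l:contract} give
\[
  \|w_t-(-1)^t\sigma\omega e_1\|^2
  \le\kappa^2\omega^2\|x_t-\sigma e_1\|^2
  \le5\kappa^2\omega^2e^{-\nu(t-T)}\Phi(x_T)
  \le\frac{25\kappa^6\omega^2}{\Delta^2}\left(\frac{10}a\right)^Te^{-\nu t},
\]
where we used $8e^\nu\le8e^{1/5}<10$. Every $t$ satisfying \eqref{e:time} is
at least $T$ and makes the right side at most $\epsilon^2$.
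\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $L=\log(1/\epsilon)$. We have $\kappa<1/a$ and
$\eta\rho\lambda_1/2\le\omega\le R$, so the condition on $\epsilon$ makes each
of $2$, $1/a$, $\kappa$, $1/\omega$, $\omega$, $R$ and $A/\delta$ at most
$1/\epsilon$. In particular $\epsilon\le\omega$, $T=O(L/a)$ and $\log T=O(L)$,
with absolute constants. The quantity $dV/R^d=2\pi^{d/2}/\Gamma(d/2)$ is
bounded uniformly in $d$, and $1/\nu\le3/\mu$. So the right side of
\eqref{e:time} is at most an absolute constant times
\[
  \frac1\mu\left(\frac{L^2}{a}
  +\max\left\{0,\ \log\frac{AR^d}{\delta}\right\}\right).
\]
The last logarithm is at most $L$ in case~(a), and at most $(d+1)L$ in
case~(b).
\end{proof}

\begin{remark}
\citet{blb} also give an explicit bound, their Theorem~3. There the
coefficient of $\log(1/\epsilon)$ is $2/\mu+6/(\eta\lambda_1)$, and the other
terms are of order $\kappa^5/(a\mu)+d/(a^2\mu)$ up to logarithmic factors. In
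\eqref{e:time}, these become $2/\mu+6$ and $1/(a\mu)+d/\mu$.

That theorem also covers $\|w_0\|\le\eta\rho\lambda_1$ and $w_{0,1}^2\ge q$
with a bound free of $A$ and $\delta$, and so does our proof. In this case
$r_0\le g_1\gamma$, so $r_t\le e^{-a}\gamma$ for all $t$ and
Lemma~\ref{l:rays} is not needed. The bound \eqref{e:time} then holds
deterministically, with $R=\eta\rho\lambda_1$ and with $\sqrt q/\omega$ in
place of $\Delta^2$.
\end{remark}

\section{Paying for the Dimension}\label{s:dim}

In high dimension, a distribution with bounded density can be concentrated
exponentially close to the critical radius. Recovering from such a start takes
on the order of $d/\mu$ steps.

\begin{theorem}\label{t:dim}
Let $d\ge40$, $\lambda_1=1$, $\lambda_2=\cdots=\lambda_d=1-1/d$, $\eta=1/4$ and
$\rho=3d$. There is a distribution of $w_0$, with density at most $1$, under
which surely $\|w_0\|\le2d$, $w_{0,1}^2\ge1$, and $\|w_t\pm\omega e_1\|>1$ for
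both signs and all $1\le t\le d^2/100$.
\end{theorem}

\begin{proof}
Here $\omega=3d/7$ and $\gamma=7/3$. Draw $w_{0,2},\ldots,w_{0,d}$ uniformly
from $[1,3]$ and $\xi$ uniformly from $[-2^{-d},2^{-d}]$, all independently,
and set
\[
  w_{0,1}=\Big(d^2-\sum_{i\ge2}\lambda_i^2w_{0,i}^2\Big)^{1/2}+\xi.
\]
The density equals $1$ on its support, $w_{0,1}\ge1$, and $\|\Lambda w_0\|$ is
within $2^{-d}$ of $d$. Thus $\|w_0\|\le2d$ and $|r_0-\gamma|\le2^{-d}$.

Step $t$ multiplies $z_t=|w_{t,1}/w_{t,2}|$ by $|s_1(r_t)/s_2(r_t)|$, and for
$0\le r\le3$,
\[
  \frac1d\le s_1(r)-s_2(r)=\frac74(1-k_2)+\frac r{4d}\le\frac5d.
\]
As $|s_1(r_0)|\le2^{-d}$, we get $|s_2(r_0)|\ge1/(2d)$ and
$z_1\le4d^22^{-d}$. For $t\ge1$, part~\ref{p:norm} of Lemma~\ref{l:basic} gives
$r_t\le2$, so $s_1(r_t)\ge1/4$ and $s_2(r_t)/s_1(r_t)\ge1-20/d\ge e^{-40/d}$.
Hence $z_t\le4d^22^{-d}e^{0.4d}<1$ for $1\le t\le d^2/100$. Finally,
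$|w_{t,1}|<|w_{t,2}|$ implies $\|w_t\pm\omega e_1\|\ge\omega/2>1$.
\end{proof}

In this example $\mu=\Theta(1/d)$, and, with $\delta=1/4$, all the parameters
and their reciprocals are $O(d)$. If both $p$ and the polynomial threshold on
$1/\epsilon$ were independent of $d$, then \eqref{e:blb} would promise accuracy
$\epsilon\le1$ after $d(\log d)^{O(1)}$ steps. Theorem~\ref{t:dim} rules this
out, and shows that case~(b) of Theorem~\ref{t:main} is tight here up to
logarithmic factors.

\section{Conclusions and Open Problems}\label{s:conc}

The convergence of SAM on a quadratic reduces to two facts. The initial descent
expands ratios along rays, so it rarely destroys the leading coordinate. Once
the energy is positive, the potential $\Phi$ contracts at every step.

Some questions remain. Can the term of order $1/(\eta\lambda_d\mu)$ in
\eqref{e:time} be reduced to order $1/\mu$, up to logarithms? It comes from
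charging each of the first $T$ steps the worst possible loss in the first
coordinate. Also, since Lemma~\ref{l:contract} concerns a single step, does it
tolerate a slowly changing Hessian? If so, it could lead to a short
nonasymptotic analysis of the drift towards flatter minima studied by
\citet{blb} and \citet{wen}.

\end{document}
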